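# Moderate deviations up to a logarithmic remainder for classical-quantum channels with positive dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chubb, Tan and Tomamichel found the optimal rate of a classical-quantum channel, at error probabilities $e^{-na_n^2}$ and $1-e^{-na_n^2}$, up to a term $o(a_n)$. We determine this term to within $O(n^{-1}\log n)$, for arbitrary input sets and finite-dimensional outputs. Above capacity the result holds for every such channel, and below capacity it holds whenever the minimal dispersion is positive. The rate is given by a single-letter formula in the Rényi capacities and the Gaussian quantile of the error probability. The constant in the remainder depends only on the output dimension. For non-degenerate channels with finitely many inputs, the formula is a convergent power series on each side of capacity. The two quadratic coefficients differ by an explicit term that is due to non-commutativity.

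## 1 Introduction

The capacity $C$ of a classical-quantum (c-q) channel is only attained in the limit of long codes. At finite blocklength $n$, the quantity of interest is the largest rate $R^*(n,\varepsilon)$ compatible with error probability $\varepsilon$. Moderate deviation analysis describes this rate when it tends to $C$ while $\varepsilon$ tends to zero or one.

Call a sequence $a_n$ *moderate* if $a_n\to0$ and $\sqrt n\,a_n\to\infty$, and put $\varepsilon_n=e^{-na_n^2}$. Chubb, Tan and Tomamichel [1] proved that

$$R^*(n,\varepsilon_n)=C-\sqrt{2V_{\min}}\,a_n+o(a_n),\qquad R^*(n,1-\varepsilon_n)=C+\sqrt{2V_{\max}}\,a_n+o(a_n),\tag{1}$$

where $V_{\min}$ and $V_{\max}$ are the extremal channel dispersions. They asked for the term $o(a_n)$, and conjectured that it consists of a quadratic and a logarithmic part. Here we identify everything except the logarithmic part, assuming $V_{\min}>0$ below capacity.

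**Main results.** Let $C_\alpha$ be the Rényi capacity, of Petz type for $\alpha<1$ and of sandwiched type for $\alpha>1$. With $\Phi$ the standard normal distribution function, put

$$b_n:=\frac{|\Phi^{-1}(\varepsilon_n)|}{\sqrt{2n}}=a_n-\frac{\log(4\pi na_n^2)+o(1)}{4na_n}.\tag{2}$$

1. Every c-q channel with finite-dimensional output satisfies
$$R^*(n,1-\varepsilon_n)=\inf_{\alpha>1}\Big\{C_\alpha+\frac{\alpha}{\alpha-1}b_n^2\Big\}+O\Big(\frac{\log n}{n}\Big).\tag{3}$$
If $V_{\min}>0$, then also
$$R^*(n,\varepsilon_n)=\sup_{0<\alpha<1}\Big\{C_\alpha+\frac{\alpha}{\alpha-1}b_n^2\Big\}+O\Big(\frac{\log n}{n}\Big).\tag{4}$$
Both follow from finite-blocklength bounds (Theorem 1) that are uniform in the channel and in $\varepsilon$, for $|\Phi^{-1}(\varepsilon)|\le n$. This range includes fixed errors and large deviations.

2. For finite input alphabets and positive dispersion, the conjectured remainder is correct once $a_n$ is replaced by $b_n$ in (1). Under a non-degeneracy condition, the main terms of (3) and (4) are convergent series in $b_n$. Their quadratic coefficients agree exactly when the optimal signal states commute with their average.

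**Related work.** Moderate deviations for classical channels go back to [3, 4]. Cheng and Hsieh [2] obtained the first half of (1) independently, for finite alphabets. The closest classical predecessor of our result is due to Yavas, Kostina and Effros [5], who introduced and bounded the quadratic coefficient under the name *channel skewness*. For c-q channels at fixed error, the expansion of [6] was recently refined to logarithmic order for several classes of channels [7]. Corrections larger than logarithmic are exhibited in [7, 8].

| Regime for c-q channels | Earlier work |
|---|---|
| large deviations, below capacity | [9–13] |
| moderate deviations, remainder $o(a_n)$ | [1, 2] |
| fixed error | [6–8] |
| large deviations, above capacity | [14] |

The large deviation results involve the same optimisations as (3) and (4), with $a_n$ in place of $b_n$. They control probabilities only up to prefactors, which is not enough here. At positive dispersion, even a constant factor in $\varepsilon_n$ moves the rate by order $1/(na_n)$. For $a_n=n^{-t}$ this is polynomially larger than our remainder. We therefore need reductions to classical tail probabilities that lose only a factor close to one. Below capacity we build on two theorems of Cheng and Liu [13, 15]. Above capacity we use a sandwiched variant of the Nussbaum–Szkoła distributions [16].

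## 2 Preliminaries

### 2.1 Notation and coding

Logarithms are natural, and $n\ge2$. We write $\{A>N\}$ for the projection onto the positive spectral subspace of $A-N$, and similarly for other spectral projections. A *test* is an operator $0\le T\le1$.

A c-q channel $\mathcal W$ maps an arbitrary set $\mathcal X$ to states on a space of dimension $d<\infty$. We may assume that the supports of the outputs span this space. Let $\mathcal I$ be the closure of the image of $\mathcal W$. Constants $K,K'$ and those implicit in $O(\cdot)$ depend only on $d$, except in Corollary 7 and Appendix B.

A code consists of $M$ words in $\mathcal X^n$ and a measurement $\{T_m\}$ on the $n$ outputs. Let $M^*(n,\varepsilon)$ be the largest size of a code with average error at most $\varepsilon$, and let $R^*=\frac1n\log M^*$. By continuity, we may build codewords from $\mathcal I$ whenever the resulting error is strictly below $\varepsilon$.

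### 2.2 Information quantities

Put $D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$ and $V(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma-D(\rho\|\sigma))^2$. We use the following facts from [6]. All capacity-achieving distributions $P$ on $\mathcal I$ have the same average $\sigma^*>0$. On $\mathcal I$ we have $D(\rho\|\sigma^*)\le C$, with equality on the support of each such $P$. The dispersions $V_{\min}$ and $V_{\max}$ are the extreme values of $\int V(\rho\|\sigma^*)\,dP$ over these distributions, and finitely supported ones attain them.

For $\sigma>0$ define $D_\alpha=\frac1{\alpha-1}\log Q_\alpha$, where

$$Q_\alpha(\rho\|\sigma)=\begin{cases}\operatorname{Tr}\rho^\alpha\sigma^{1-\alpha},&0<\alpha<1,\\ \operatorname{Tr}\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha,&\alpha>1.\end{cases}$$

As a function of $\sigma$, $Q_\alpha$ is concave for $\alpha<1$ and convex for $\alpha>1$ [18]. The Rényi capacity has two expressions [14, 17]:

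$$C_\alpha=\inf_{\sigma>0}\max_{\rho\in\mathcal I}D_\alpha(\rho\|\sigma)=\sup_P\inf_{\sigma>0}\frac1{\alpha-1}\log\sum_\rho P(\rho)Q_\alpha(\rho\|\sigma),\tag{5}$$

with $P$ finitely supported. It lies in $[0,\log d]$, is non-decreasing in $\alpha$, and tends to $C$ as $\alpha\to1$ [14, 17]. For $\alpha<1$, Hölder's inequality evaluates the inner infimum and gives Sibson's formula

$$C_\alpha=\sup_P\frac{\alpha}{\alpha-1}\log\operatorname{Tr}\Big(\sum_\rho P(\rho)\rho^\alpha\Big)^{1/\alpha}.\tag{6}$$

Let $\mathcal S_n$ be the set of states with $\sigma\ge\frac1{nd}$. By operator monotonicity, replacing $\sigma$ with $(1-\frac1n)\sigma+\frac1{nd}$ raises $D_\alpha$ by at most $-\log(1-\frac1n)\le\frac2n$. Hence

$$\min_{\sigma\in\mathcal S_n}\max_{\rho\in\mathcal I}D_\alpha(\rho\|\sigma)\le C_\alpha+\frac3n.\tag{7}$$

### 2.3 Tail bounds

Define $\psi(u)=e^{u^2/2}\Phi(-u)$ and $G(\xi)=\Phi(-\sqrt{2\xi})=e^{-\xi}\psi(\sqrt{2\xi})$. For $u\ge0$, the standard Mills ratio bounds $u<\Phi'(u)/\Phi(-u)\le\frac12(u+\sqrt{u^2+4})$ give

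$$\frac1{3(1+u)}\le\psi(u)\le\frac12,\qquad 0\le-(\log\psi)'(u)\le\min\{1,1/u\}.\tag{8}$$

In particular,

$$G(\xi+y)\le e^{-y}G(\xi)\quad(y\ge0),\qquad G(\xi)=e^{-\xi-O(\log n)}\quad(0\le\xi\le n^2).\tag{9}$$

Let $X_1,\dots,X_n$ be independent, finitely valued random variables under $\mathbb P$, and let $S$ be their sum. Put

$$\Lambda(t)=\log\mathbb Ee^{tS},\qquad\mathbb P_t=e^{tS-\Lambda(t)}\mathbb P,\qquad\mu_t=\Lambda'(t),\qquad\xi_t=t\mu_t-\Lambda(t)\ge0.$$

We call $\mathbb P_t$ *regular* if $\mathbb E_te^{|X_i|}\le2nd$ for all $i$. Throughout, $\eta=1/(4\sqrt n)$.

**Lemma 1 (Lower bound).** *There is a positive $c=O(\log n)$, depending only on $n$ and $d$, such that whenever $t>0$ and $\mathbb P_t$ is regular,*

$$\mathbb P[S>\mu_t-c]\ge(1+\eta)e^{-tc}G(\xi_t)\qquad\text{and}\qquad\mathbb P_t\big[|S-\mu_t|\le c\big]\ge\eta.$$

**Lemma 2 (Upper bound).** *There is a $K>0$ such that, whenever $\mathbb P$ is regular, $t>0$ and $0<\xi\le n^2$,*

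$$\mathbb P\Big[S>\frac{\Lambda(t)+\xi}{t}+K\log n\Big]\le(1-n^{-K})\,G(\xi).$$

These are variants of Cramér's relative-error theorem [19] that need no lower bound on the variance. Appendix A proves them by combining tilting with the Berry–Esseen theorem, a standard method used for coding problems in [20].

## 3 Hypothesis testing

This section contains the one-shot bounds that reduce the coding problem to Lemmas 1 and 2.

### 3.1 Nussbaum–Szkoła distributions

For $A,N\ge0$ and a function $g$, write

$$\big[g(r,q)\big]_{A,N}=\sum_{r,q}g(r,q)\operatorname{Tr}\{A=r\}\{N=q\},$$

where $r$ and $q$ run over the eigenvalues of $A$ and $N$. For a state $A$, the weights $r\operatorname{Tr}\{A=r\}\{N=q\}$ form the Nussbaum–Szkoła distribution. For tensor products, $(r,q)$ is the componentwise product of independent pairs. Define

$$\operatorname{Err}(A,N)=\min_{0\le T\le1}\big\{\operatorname{Tr}A(1-T)+\operatorname{Tr}NT\big\}=\operatorname{Tr}A-\operatorname{Tr}(A-N)_+.$$

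**Lemma 3 (Theorem 4.2 of [15]).** *For $0<\delta<1$, with the convention $0/0=0$,*

$$\Big[\frac{rq}{r+q}\Big]_{A,N}\le\operatorname{Err}(A,N)\le\Big[\frac{rq}{\delta r+(1-\delta)q}\Big]_{A,N}.$$

### 3.2 Bound below capacity

Our decoder will test with $A=\rho^\alpha$ while the true state is $A^{1/\alpha}$. The next lemma takes the place of the tilting inequality of [13]. It retains the whole distribution of $q/r$, and its prefactor is close to one for small $s$ and $\delta$.

**Lemma 4.** *Let $s>0$ and $0<\delta<1$. The function $H_s(A,N)=\operatorname{Tr}A^{1+s}-\operatorname{Tr}(A-N)_+^{1+s}$ is concave in $N$, and*

$$\operatorname{Tr}A^{1+s}\{A\le N\}\le H_s(A,N)\le\frac{1+s}{1-\delta}\Big[r^s\min\{r,q/\delta\}\Big]_{A,N}.$$

*Proof.* The trace of the convex function $y_+^{1+s}$ is convex, which gives concavity. A unit eigenvector $v$ of $A-N$ with eigenvalue $\lambda>0$ satisfies
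$$\lambda^{1+s}\le\langle v|A|v\rangle^{1+s}\le\langle v|A^{1+s}|v\rangle.$$
Summing over these eigenvectors gives the first inequality.

For $\theta>0$, let $A_\theta=A\{A>\theta\}$, and let $m$ be its rank. The projection $T=\{A_\theta>N\}$ has rank at most $m$. Therefore

$$\operatorname{Tr}(A-N-\theta)_+\ge\operatorname{Tr}T(A_\theta-N-\theta)\ge\operatorname{Tr}(A_\theta-N)_+-\theta m.$$

Since $\operatorname{Tr}(A-\theta)_+=\operatorname{Tr}A_\theta-\theta m$, Lemma 3 yields

$$\operatorname{Tr}(A-\theta)_+-\operatorname{Tr}(A-N-\theta)_+\le\operatorname{Err}(A_\theta,N)\le\frac1{1-\delta}\Big[\mathbf 1_{r>\theta}\min\{r,q/\delta\}\Big]_{A,N}.$$

Integrate this against $s(1+s)\theta^{s-1}d\theta$, using $y_+^{1+s}=s(1+s)\int_0^\infty\theta^{s-1}(y-\theta)_+\,d\theta$. ∎

### 3.3 Bounds above capacity

Let $\rho$ and $\sigma>0$ be states, $0<s<1$ and $\alpha=1/(1-s)$. Put $A=\sigma^{-s/2}\rho\,\sigma^{-s/2}$ and define

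$$\mathbb P(r,q)=rq^s\operatorname{Tr}\{A=r\}\{\sigma=q\},\qquad L=\log\frac{r}{q^{1-s}}.\tag{10}$$

This is a probability distribution because $\operatorname{Tr}A\sigma^s=1$. For product states, $L$ is a sum of independent terms. Moreover,

$$\mathbb Ee^{(\alpha-1)L}=\operatorname{Tr}A^\alpha=Q_\alpha(\rho\|\sigma).\tag{11}$$

**Lemma 5.** *Let $\sigma$ have $\nu$ distinct eigenvalues, let $\mathcal E$ be the pinching onto its eigenspaces, and let $\gamma\in\mathbb R$.*

*(a) Every test $T$ satisfies*
$$\sqrt{\operatorname{Tr}\rho T}\le\sqrt{\mathbb P[L>\gamma]}+\sqrt{\nu e^\gamma\operatorname{Tr}\sigma T}.$$

*(b) There is an operator $0\le\omega\le\mathcal E(\rho)$, commuting with $\sigma$, such that*

$$\operatorname{Tr}\omega=\mathbb P[L>\gamma],\qquad\omega\le e^{-(\alpha-1)\gamma}\mathcal E(A^\alpha),\qquad\operatorname{Tr}\sigma\{\omega>0\}\le\nu e^{-\alpha\gamma}\operatorname{Tr}A^\alpha.$$

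*Proof.* Let $\Pi_q=\{\sigma=q\}$ and $E_q=\{A>e^\gamma q^{1-s}\}$.

(a) We split a square root of $\rho$, in the spirit of Li's converse [21]. Write $\rho=WW^\dagger$ with $W=\sigma^{s/2}A^{1/2}=W_1+W_0$, where $W_1=\sum_qq^{s/2}\Pi_qA^{1/2}E_q$. Then $\|W_1\|_2^2=\mathbb P[L>\gamma]$. The Cauchy–Schwarz inequality gives

$$W_0W_0^\dagger\le\nu\sum_qq^s\,\Pi_qA(1-E_q)\Pi_q\le\nu e^\gamma\sigma.$$

The claim follows from $\|T^{1/2}W\|_2\le\|W_1\|_2+\|T^{1/2}W_0\|_2$.

(b) Take $\omega=\sum_qq^s\,\Pi_qAE_q\Pi_q$. Its trace is $\mathbb P[L>\gamma]$, and $\omega\le\sum_qq^s\Pi_qA\Pi_q=\mathcal E(\rho)$. Each eigenvalue $r$ selected by $E_q$ satisfies $q<e^{-\alpha\gamma}r^\alpha$. Hence
$$q^sAE_q\le e^{-(\alpha-1)\gamma}A^\alpha\qquad\text{and}\qquad q\operatorname{rank}E_q\le e^{-\alpha\gamma}\operatorname{Tr}A^\alpha.$$
The $q$-th block of $\omega$ has rank at most $\operatorname{rank}E_q$, so summing over $q$ proves the last two bounds. ∎

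## 4 Channel coding

**Theorem 1.** *For every $d$ there is a constant $K$ with the following property. Let $\mathcal W$ be a c-q channel with output dimension at most $d$. Let $n\ge2$, and let $\varepsilon\in(0,1)$ satisfy $|\Phi^{-1}(\varepsilon)|\le n$. Put*

$$b=\frac{|\Phi^{-1}(\varepsilon)|}{\sqrt{2n}},\qquad f_b(\alpha)=C_\alpha+\frac{\alpha}{\alpha-1}\,b^2.$$

*(i) If $\varepsilon\ge1/2$, then*
$$\Big|R^*(n,\varepsilon)-\inf_{\alpha>1}f_b(\alpha)\Big|\le\frac{K\log n}{n}.$$

*(ii) If $\varepsilon\le1/2$, then*
$$\sup_{1/2\le\alpha<1}f_b(\alpha)-\frac{K\log n}{n}\;\le\;R^*(n,\varepsilon)\;\le\;\sup_{0<\alpha<1}f_b(\alpha)+\frac{K\log n}{n}.$$

The two suprema in (ii) invert the random coding and sphere packing exponents, which agree above the critical rate. The following corollaries are proved in Appendix B.

**Corollary 6 (Arbitrary inputs).** *Let $a_n$ be moderate. Then (3) holds for every channel. If $V_{\min}>0$, the suprema in (ii) coincide for all sufficiently small $b$, and (4) holds. If $V_{\min}=0$, then*

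$$C-b_n^2-O(n^{-1}\log n)\le R^*(n,\varepsilon_n)\le C+O(n^{-1}\log n).$$

Call a channel with finitely many outputs $\rho_x$ *non-degenerate* if three conditions hold:

- The states with $D(\rho_x\|\sigma^*)=C$ are linearly independent.
- The capacity-achieving distribution $P^*$, which is then unique, gives each of them positive weight.
- The dispersion $V=V_{\min}=V_{\max}$ is positive.

For a state $\rho$ with orthonormal eigenbasis $u_i$ and eigenvalues $r_i$, define

$$\Delta(\rho\|\sigma)=\sum_{i,j}|\langle u_i|\log\sigma|u_j\rangle|^2\Big(\frac{r_i+r_j}2-r_ir_j\frac{\log r_i-\log r_j}{r_i-r_j}\Big),$$

where the bracket is extended by continuity.

**Corollary 7 (Finite inputs).** *Let $\mathcal X$ be finite and $a_n$ moderate. Constants may now depend on the channel.*

*(a) We have*
$$R^*(n,\varepsilon_n)=C-\sqrt{2V_{\min}}\,b_n+O(a_n^2+n^{-1}\log n).$$
*If $V_{\max}>0$, we also have*
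$$R^*(n,1-\varepsilon_n)=C+\sqrt{2V_{\max}}\,b_n+O(a_n^2+n^{-1}\log n).$$

*(b) If the channel is non-degenerate, there are power series*
$$F_\pm(b)=C\pm\sqrt{2V}\,b+\kappa_\pm b^2+\cdots,$$
*convergent near zero, such that $R^*(n,\varepsilon_n)=F_-(b_n)+O(n^{-1}\log n)$ and $R^*(n,1-\varepsilon_n)=F_+(b_n)+O(n^{-1}\log n)$. The quadratic coefficients are*

$$\kappa_-=1+\frac1V\frac{d^2C_\alpha}{d\alpha^2}\Big|_{\alpha\nearrow1},\qquad\kappa_+=\kappa_--\frac1V\sum_xP^*(x)\,\Delta(\rho_x\|\sigma^*).$$

*Thus $\kappa_+\le\kappa_-$, with equality exactly when $\sigma^*$ commutes with every state used by $P^*$. For pure-state channels, $\kappa_+=\kappa_--1$.*

**Remark 1.** On the scale of rates, we read the conjecture of [1] as a remainder $O(a_n^2+n^{-1}\log n)$ in (1). Part (a) proves it with $b_n$ in place of $a_n$. By (2), this replacement is necessary at positive dispersion, for example when $a_n=n^{-2/5}$. The quantile is also the expansion parameter in [5].

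**Remark 2.** The remainder in Theorem 1 cannot be improved to $o(n^{-1}\log n)$. For a binary symmetric channel at fixed error, our formula equals the normal approximation up to $O(1/n)$. The true rate contains a further term $\frac{\log n}{2n}$ [22].

We prove the lower bounds on $R^*$ in Sect. 4.1 and the upper bounds in Sect. 4.2. It suffices to treat $\varepsilon\ne1/2$. The case $\varepsilon=1/2$ then follows from monotonicity in $\varepsilon$ and from $C_\alpha\to C$. From now on,

$$\xi=nb^2\in(0,n^2/2],\qquad s=\frac{|\alpha-1|}{\alpha}.$$

Then $\min\{\varepsilon,1-\varepsilon\}=G(\xi)$. Also $nf_b(\alpha)$ equals $nC_\alpha-\xi/s$ for $\alpha<1$, and $nC_\alpha+\xi/s$ for $\alpha>1$.

### 4.1 Achievability

**Proposition 8 (Achievability below capacity).** *If $\varepsilon<1/2$ and $1/2\le\alpha<1$, then $\log M^*(n,\varepsilon)\ge nC_\alpha-\xi/s-O(\log n)$.*

*Proof.* Here $\alpha=1/(1+s)$ and $0<s\le1$. The claim is trivial unless $\xi\le n\log d$. We may then assume $s\le1-1/n$, since lowering $s$ to this value does not decrease $C_\alpha$ and increases $\xi/s$ by at most $2\log d$.

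By (6), there is a finitely supported $P$ such that $\tau=\sum_\rho P(\rho)\rho^\alpha$ satisfies
$$-\frac1s\log\operatorname{Tr}\tau^{1+s}\ge C_\alpha-\frac1n.$$
Draw $M$ codeword states $\rho^{(m)}$ with all letters independent and distributed as $P$. Put $A_m=(\rho^{(m)})^\alpha$ and $N_m=\sum_{m'\ne m}A_{m'}$.

We use the integral pretty-good measurement of [23], tilted as in [13]. On the support of $\sum_mA_m$, let $T_m$ be the derivative of the logarithm at $\sum_mA_m$ in the direction $A_m$. These operators sum to the support projection, and we complete the measurement arbitrarily. The operator layer cake theorem [13, Theorem B.1] states that, for $X>0$ and $A\ge0$, the derivative of $\log$ at $X$ in direction $A$ is $\int_0^\infty\{A>uX\}\,du$. Hence

$$T_m=\int_0^1\Big\{A_m>\frac u{1-u}N_m\Big\}\,du.$$

Apply the first inequality of Lemma 4 to $\operatorname{Tr}\rho^{(m)}(1-T_m)$ under the integral. By concavity, averaging over the other codewords lets us replace $N_m$ with $(M-1)\tau^{\otimes n}$. The second inequality then bounds the expected error by

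$$\frac{1+s}{1-\delta}\;\mathbb E\,h\Big(\frac{(M-1)e^S}{\delta}\Big),\qquad h(y)=\int_0^1\min\Big\{1,\frac{uy}{1-u}\Big\}du=y\log\Big(1+\frac1y\Big).\tag{12}$$

Here $S$ is the sum of $n$ independent copies of $X=\log(q/r)$, where $(\rho,r,q)$ has law $P(\rho)\,r^{1+s}\operatorname{Tr}\{\rho^\alpha=r\}\{\tau=q\}$. In particular $\Lambda(s)=n\log\operatorname{Tr}\tau^{1+s}$.

Almost surely $0<r,q\le1$, so $e^{|X|}\le1/r+1/q$. We have $\mathbb E[1/r]\le d$. We also have $\mathbb E[1/q]\le d$, because $\sum_\rho P(\rho)\rho\le\tau$. Thus $\mathbb P$ is regular. With $K$ from Lemma 2, set

$$\gamma=\frac{\Lambda(s)+\xi+s}{s}+K\log n,\qquad\delta=\frac{n^{-K}}2.$$

Lemma 2 and (9) give
$$(1+s)\,\mathbb P[S>\gamma]\le(1-2\delta)\,e^sG(\xi+s)\le(1-2\delta)\varepsilon.$$

Take $M=\lceil\theta\delta e^{-\gamma}\rceil$ with $0<\theta\le1$. The function $h$ is increasing, and $h(y)\le\min\{1,ny^{1-1/n}\}$. On the event $S\le\gamma$, the value of $h$ in (12) is therefore at most $n\sqrt\theta\,e^{s(S-\gamma)}$. Since $\mathbb Ee^{s(S-\gamma)}\le e^{-\xi}$, the expected error is at most

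$$(1-\delta)\varepsilon+4n\sqrt\theta\,e^{-\xi}.$$

By (9), this is less than $\varepsilon$ when $\theta=n^{-K'}$ with $K'$ large. Finally, $\log M\ge-\gamma-O(\log n)\ge nC_\alpha-\xi/s-O(\log n)$. ∎

Above capacity we must match the Rényi order to $\xi$. The fixed-point equation in the next lemma is the known characterisation of the optimal state in the sandwiched Rényi information [24]. We include its short derivation.

**Lemma 9.** *Let $c$ be as in Lemma 1, and let $s_2=1-n^{-2}$. There are $s\in(0,s_2]$, a state $\sigma>0$ and a finitely supported $P$ on $\mathcal I$ with the following properties. With $\alpha=1/(1-s)$, $A_\rho=\sigma^{-s/2}\rho\,\sigma^{-s/2}$ and $Z=e^{(\alpha-1)C_\alpha}$,*

$$\operatorname{Tr}A_\rho^\alpha=Z\ \text{ on the support of }P,\qquad\int A_\rho^\alpha\,dP(\rho)=Z\sigma.\tag{13}$$

*Moreover, $\chi=\int D(A_\rho^\alpha/Z\,\|\,\sigma)\,dP(\rho)$ satisfies*

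$$sn(\chi-C_\alpha)+sc\le\xi,\quad\text{with equality unless }s=s_2.\tag{14}$$

*Proof.* Choose $s_1\in(0,s_2)$ with $s_1(n\log d+c)<\xi$, and consider $s\in[s_1,s_2]$. Some convex combination of states in $\mathcal I$ has smallest eigenvalue $\lambda>0$.

Suppose that $\max_\rho Q_\alpha(\rho\|\sigma)\le d^{\alpha-1}$, as holds for the maximally mixed state. Then $\rho\le d^s\sigma^s$ for all $\rho\in\mathcal I$, and so $\sigma\ge2\beta$, where $\beta=\lambda^{1/s_1}/(2d)$. The first infimum in (5) is therefore attained in the compact convex set $\mathcal K$ of states $\sigma\ge\beta$, and only in its relative interior.

The function $(P,\sigma)\mapsto\int Q_\alpha(\rho\|\sigma)\,dP$ is linear in the probability measure $P$ on $\mathcal I$, and convex in $\sigma\in\mathcal K$. It is jointly continuous in $(s,P,\sigma)$ for the weak topology. By the minimax theorem, its saddle points form a non-empty convex set, and the saddle value is $Z$. At a saddle point, optimality of $P$ gives the first equation in (13).

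For the second equation, use the variable $Y=\sigma^{-s}$, constrained by $\operatorname{Tr}Y^{-1/s}=1$. The gradient of $Q_\alpha=\operatorname{Tr}(\rho^{1/2}Y\rho^{1/2})^\alpha$ is $\alpha Y^{-1/2}A_\rho^\alpha Y^{-1/2}$. The gradient of the constraint is proportional to $Y^{-1-1/s}$. Lagrange's condition gives $\int A_\rho^\alpha\,dP\propto\sigma$, and the trace fixes the constant.

The set $\Gamma$ of triples $(s,P,\sigma)$ with $(P,\sigma)$ a saddle point is compact. Its fibres over the interval $[s_1,s_2]$ are non-empty and connected, so $\Gamma$ is connected. The left side of (14) is continuous on $\Gamma$. It is less than $\xi$ at $s=s_1$, since $\chi$ is a Holevo quantity and hence at most $\log d$. So either it equals $\xi$ somewhere on $\Gamma$, or it is less than $\xi$ at $s=s_2$.

Finally, Carathéodory's theorem replaces $P$ with a finitely supported distribution on its support, preserving (13) and $\chi$. ∎

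**Proposition 10 (Achievability above capacity).** *If $\varepsilon>1/2$, then $\log M^*(n,\varepsilon)\ge nC_\alpha+\xi/s-O(\log n)$ for some $\alpha>1$.*

*Proof.* Take $s,P,\sigma$ from Lemma 9. Draw $\rho$ from $P$, then $(r,q)$ from (10), and put
$$X=\alpha L-\log Z=\log\frac{r^\alpha}{Zq}.$$
Let $S$ be the sum of $n$ independent copies of $X$. By (11), $\Lambda(s)=n(1-s)\log Z=snC_\alpha$.

Under $\mathbb P_s$, each letter has law $P(\rho)\frac{r^\alpha}Z\operatorname{Tr}\{A_\rho=r\}\{\sigma=q\}$. Hence $\mu_s=n\chi$ and $\xi_s=sn(\chi-C_\alpha)$. By (13),
$$\mathbb E_se^{|X|}\le\mathbb E_s[1/q]+\mathbb E_s[Z/r^\alpha]\le2d,$$
so $\mathbb P_s$ is regular. Lemma 1 gives

$$\mathbb P[S>\mu_s-c]\ge(1+\eta)p,\qquad p:=e^{-sc}G(\xi_s).$$

Draw $M$ codeword states $\rho^{(m)}$ with independent letters from $P$. Apply Lemma 5(b) to each pair $(\rho^{(m)},\sigma^{\otimes n})$, with $\gamma$ defined by $\alpha\gamma-n\log Z=\mu_s-c$. Here $\nu\le(n+1)^d$. By (13), the resulting operators $\omega_m$ satisfy

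$$\mathbb E\operatorname{Tr}\omega_m\ge(1+\eta)p,\qquad\mathbb E\,\omega_m\le e^{-\xi_s+sc}\sigma^{\otimes n},\qquad\operatorname{Tr}\sigma^{\otimes n}\{\omega_m>0\}\le\nu e^{c-\mu_s}.$$

Let $\Omega=\sum_m\omega_m$, and decode with $T_m=\Omega^{-1/2}\omega_m\Omega^{-1/2}$, completed arbitrarily. If $v$ is a unit eigenvector of $\omega_m$ with eigenvalue $g>0$, Jensen's inequality gives

$$\langle v|T_m|v\rangle\ge g\,\langle v|\Omega^{-1/2}|v\rangle^2\ge\frac g{\langle v|\Omega|v\rangle}\ge1-\frac{\langle v|\Omega-\omega_m|v\rangle}{g}.$$

Since $T_m$ commutes with $\sigma^{\otimes n}$, it follows that

$$\operatorname{Tr}\rho^{(m)}T_m\ge\operatorname{Tr}\omega_mT_m\ge\operatorname{Tr}\omega_m-\sum_{m'\ne m}\operatorname{Tr}\omega_{m'}\{\omega_m>0\}.$$

The expected success probability is thus at least
$$(1+\eta)p-(M-1)\,\nu\,e^{2c-\mu_s-\xi_s}.$$
By (9) and $\xi_s\le\xi$, this exceeds $p$ for $M=\lceil n^{-K'}e^{\mu_s}\rceil$ with $K'$ large.

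As in [25], we now pad the code. Put $j=\lfloor p/G(\xi)\rfloor$. By (9) and (14), $j\ge1$ and $j\ge\frac12e^{\xi-\xi_s-sc}$. Adding $(j-1)M$ messages that are never decoded leaves a success probability greater than $p/j\ge1-\varepsilon$. Using $\mu_s=nC_\alpha+\xi_s/s$, we obtain

$$\log(jM)\ge nC_\alpha+\frac\xi s-\frac{1-s}{s}(\xi-\xi_s)-O(\log n).$$

The quantity $\frac{1-s}{s}(\xi-\xi_s)$ is at most $c$ if (14) is an equality, and at most $1$ if $s=s_2$. ∎

### 4.2 Optimality

**Proposition 11 (Optimality above capacity).** *If $\varepsilon>1/2$, then $\log M^*(n,\varepsilon)\le nC_\alpha+\xi/s+O(\log n)$ for every $\alpha>1$.*

*Proof.* Take $\sigma\in\mathcal S_n$ attaining the minimum in (7). For any codeword, form the distribution (10) letter by letter, and let $X_i=L_i$. Then $e^{L_i}\le nd$ and $\mathbb Ee^{-L_i}\le1$, so $\mathbb P$ is regular. Apply Lemma 2 with $t=\alpha-1$ and use (11). This gives a threshold

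$$\gamma=nC_\alpha+\frac\xi{\alpha-1}+O(\log n),$$

common to all codewords, for which $\mathbb P[L>\gamma]\le(1-n^{-K})G(\xi)$.

Apply Lemma 5(a) to each decoding operator, and take the root mean square over the $M$ messages. Since $\sum_m\operatorname{Tr}\sigma^{\otimes n}T_m=1$,

$$\sqrt{G(\xi)}\le\sqrt{(1-n^{-K})G(\xi)}+\sqrt{(n+1)^de^\gamma/M}.$$

Thus $M\le4n^{2K}(n+1)^de^\gamma/G(\xi)$. The claim follows from (9) and $1+\frac1{\alpha-1}=\frac1s$. ∎

**Proposition 12 (Optimality below capacity).** *If $\varepsilon<1/2$, then $\log M^*(n,\varepsilon)\le nC_\alpha-\xi/s+O(\log n)$ for some $\alpha\in(0,1)$.*

*Proof.* We first reduce to a single codeword. There is an operator $\Sigma$ with $\operatorname{Tr}\Sigma\le(n+1)^{d^2}$ and $\sigma^{\otimes n}\le\Sigma$ for all states $\sigma$. Indeed, purifying $\sigma$ shows that we can take the partial trace of the projection onto the symmetric subspace of $(\mathbb C^d\otimes\mathbb C^d)^{\otimes n}$, as in [26].

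Consider a code of size $M$ with error at most $\varepsilon$. By Markov's inequality, at least $\eta M/3$ messages have error at most $(1+\eta/2)\varepsilon$. One of them has $\operatorname{Tr}\Sigma T_m\le3\operatorname{Tr}\Sigma/(\eta M)$. Write $\bigotimes_i\rho_i$ for its state and $T$ for its decoding operator. For every $\sigma$,

$$e_1:=\operatorname{Tr}\Big(\bigotimes_i\rho_i\Big)(1-T)\le\Big(1+\frac\eta2\Big)\varepsilon,\qquad e_2:=\operatorname{Tr}\sigma^{\otimes n}T\le\frac{e^{O(\log n)}}M.\tag{15}$$

Next we choose the order by a continuity argument, as in [27, 9]. For $s>0$ and $\alpha=1/(1+s)$, let $\sigma_s$ minimise $\sum_iD_\alpha(\rho_i\|\sigma)+\operatorname{Tr}\sigma^2$ over $\mathcal S_n$. The objective is strictly convex, so $\sigma_s$ is unique and depends continuously on $s$. By (7),
$$\mathsf D:=\sum_iD_\alpha(\rho_i\|\sigma_s)\le nC_\alpha+4.$$

Let $(r_i,q_i)$ be independent, with the Nussbaum–Szkoła distributions of $(\rho_i,\sigma_s)$, and put $X_i=\alpha\log(q_i/r_i)$. Then $\Lambda(s)=-s\alpha\mathsf D$. Under $\mathbb P_s$, letter $i$ has weights $r^\alpha q^{1-\alpha}\operatorname{Tr}\{\rho_i=r\}\{\sigma_s=q\}$, divided by $Q_\alpha(\rho_i\|\sigma_s)\ge\frac1{nd}$. Hence $\mathbb E_se^{X_i}\le nd$. Also $e^{-X_i}\le nd$, so $\mathbb P_s$ is regular.

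The number $\xi_s\ge0$, computed with $\sigma_s$, is continuous in $s$. It tends to zero as $s\to0$, because for our fixed codeword the $X_i$ are bounded uniformly in $s$. With $c'=3c+\log(4/\eta)$, we can therefore choose $s>0$ such that $\xi_s+sc'=\xi$. Since $\mu_s=\xi_s/s-\alpha\mathsf D$,

$$\xi_s-(1+s)\mu_s=\mathsf D-\frac{\xi_s}s\le nC_\alpha-\frac\xi s+O(\log n).$$

By (15) with $\sigma=\sigma_s$, it remains to prove

$$-\log e_2\le\xi_s-(1+s)\mu_s+O(\log n).\tag{16}$$

For any $\gamma$, the lower bound in Lemma 3, with $N=e^{-(1+s)\gamma}\sigma_s^{\otimes n}$, gives

$$e_1+e^{-(1+s)\gamma}e_2\ge\mathbb E\,\frac1{1+e^{(1+s)(\gamma-S)}}.\tag{17}$$

*Case $s\le1$.* Take $\gamma=\mu_s-c-\log(8/\eta)$. Lemma 1 and (9) give $\mathbb P[S>\mu_s-c]\ge(1+\eta)\varepsilon$. The right side of (17) is then at least
$$\frac{1+\eta}{1+\eta/8}\,\varepsilon\ge\Big(1+\frac{3\eta}4\Big)\varepsilon.$$
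Hence $e_2\ge\frac\eta4\varepsilon\,e^{(1+s)\gamma}$. As $-\log\varepsilon=\xi_s+O(\log n)$, this proves (16).

*Case $s>1$.* Take $\gamma=\mu_s+c$, and write $Y=S-\mu_s$. On the event $|Y|\le c$, the integrand in (17) is at least $\frac12e^{(1+s)(Y-c)}$. Moreover $d\mathbb P/d\mathbb P_s=e^{-\xi_s-sY}$. By Lemma 1, the right side of (17) is at least

$$\zeta:=\frac\eta2\,e^{-\xi_s-(s+2)c}.$$

The choice of $c'$ gives $\zeta\ge2e^{-\xi}\ge2e_1$. Therefore
$$e_2\ge\frac\zeta2\,e^{(1+s)\gamma}=\frac\eta4\,e^{(1+s)\mu_s-\xi_s-c},$$
which again proves (16). ∎

Propositions 8, 10, 11 and 12 together prove Theorem 1.

## 5 Conclusion

In the moderate deviation regime, the Rényi capacities determine $\log M^*$ to within $O(\log n)$. This holds above capacity for every c-q channel with finite-dimensional output, and below capacity when $V_{\min}>0$. The formula is that of large deviation theory, with the logarithm of the tail probability replaced by half the squared Gaussian quantile.

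Two questions are left open. We have not determined the coefficient of $\log n$, which depends on the channel already at fixed error [7]. Also, when $V_{\min}=0$, our bounds below capacity differ by $b_n^2$. This is the familiar gap between random coding and sphere packing below the critical rate.

## Appendix A: Tail bounds

### A.1 Common estimates

Suppose that $\mathbb P_{u_0}$ is regular and $|u-u_0|\le1/2$. By Jensen's inequality,

$$\mathbb E_ue^{|X_i|/2}\le\frac{\mathbb E_{u_0}e^{|X_i|}}{\mathbb E_{u_0}e^{-|X_i|/2}}\le(2nd)^{3/2}.$$

The centred variable $X_i'=X_i-\mathbb E_uX_i$ therefore satisfies $\mathbb E_ue^{|X_i'|/2}\le(2nd)^3$. Take $B=K_0\log n\ge2$, with $K_0$ large in terms of $d$. Then $\mathbb E_u[|X_i'|^3;|X_i'|>B]\le1/n$, and so

$$|\Lambda'''(u)|\le\sum_i\mathbb E_u|X_i'|^3\le B\Lambda''(u)+1,\qquad\Lambda''(u)\le4nB^2.\tag{18}$$

Now fix $t>0$ such that (18) holds at $u=t$. Put $v^2=\Lambda''(t)$ and $Y=S-\mu_t$. Then

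$$\mathbb P[Y>y]=e^{-\xi_t}\,\mathbb E_t[e^{-tY};Y>y].\tag{19}$$

Suppose that $t\le1/2$ and that $\mathbb P$ or $\mathbb P_t$ is regular. Then (18) holds on $[0,t]$, so $\log(\Lambda''+1)$ is $B$-Lipschitz there. It follows that
$$2\xi_t+t^2=2\int_0^tu\,(\Lambda''(u)+1)\,du$$
is within a factor $e^{tB}$ of $t^2v^2+t^2$. The square roots of these two numbers exceed $\sqrt{2\xi_t}$ and $tv$, respectively, by at most $t$. The two derivative bounds in (8) now give

$$\big|\log\psi(\sqrt{2\xi_t})-\log\psi(tv)\big|\le tB/2+t\le tB.\tag{20}$$

Let $Y_0$ be a centred Gaussian with variance $v^2$. For $v\ge1$, the Berry–Esseen theorem and (18) bound the Kolmogorov distance between $Y$ under $\mathbb P_t$ and $Y_0$ by $2B/v$. The expectations of a function under two laws differ by at most its total variation times their Kolmogorov distance. We also use

$$\mathbb E[e^{-tY_0};Y_0>0]=\psi(tv),\qquad\Pr[0<Y_0\le y]\ge\frac y{3v}\quad(0\le y\le v),\qquad\frac Bv\ge\eta.$$

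### A.2 Lower bound

*Proof of Lemma 1.* Suppose first that $v\ge15B$. The functions $\min\{1,e^{-ty}\}\mathbf 1_{y>-15B}$ and $\mathbf 1_{|y|\le15B}$ both have total variation $2$. Comparison with $Y_0$ gives

$$\mathbb E_t[e^{-tY};Y>-15B]\ge\psi(tv)+\frac{5B}v-\frac{4B}v,\qquad\mathbb P_t[|Y|\le15B]\ge\frac{10B}v-\frac{4B}v.$$

If $v<15B$, Chebyshev's inequality gives $\mathbb P_t[|Y|<30B]\ge\frac34\ge\psi(tv)+\eta$. In both cases, $\mathbb P_t[|Y|\le30B]\ge\eta$ and

$$\mathbb E_t[e^{-tY};Y>-30B]\ge(1+\eta)e^{-30tB}\psi(tv).$$

Moreover, $\psi(tv)\ge e^{-tB}\psi(\sqrt{2\xi_t})$. For $t\le1/2$ this follows from (20). For $t>1/2$, (8) and (18) give
$$\psi(tv)\ge\frac1{3(1+2tB\sqrt n)}\ge e^{-tB}$$
when $K_0$ is large. By (19), the lemma holds with $c=31B$. ∎

### A.3 Upper bound

*Proof of Lemma 2.* For $t\ge1/2$, Chernoff's inequality bounds the probability by $e^{-\xi}n^{-K/2}$. By (9), this is at most $G(\xi)/2$ for large $K$.

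For $t<1/2$, we may replace $t$ with a minimiser of $(\Lambda(t)+\xi)/t$ on $(0,1/2]$. One exists because $\xi>0$, and the endpoint $1/2$ has just been treated. At an interior minimiser we have $\xi_t=\xi$, and the minimum equals $\mu_t$.

Suppose that $v\ge21B$. The Kolmogorov distance between $Y-B$ and $Y_0$ is at most $3B/v$. The function $e^{-ty}\mathbf 1_{y>21B}$ has total variation $2e^{-21tB}$. Hence

$$\mathbb E_t[e^{-tY};Y>22B]\le e^{-tB}\Big(\psi(tv)-e^{-21tB}\frac{7B}v+e^{-21tB}\frac{6B}v\Big).$$

If $v<21B$, Chebyshev's inequality and the bound $\psi(tv)\ge\frac12e^{-tv}$ from (8) give

$$\mathbb E_t[e^{-tY};Y>42B]\le\tfrac14e^{-42tB}\le\tfrac12e^{-tB}\psi(tv).$$

For large $K$ we have $\eta e^{-21tB}\ge n^{-K}$ and $K\log n\ge42B$. In both cases, then,
$$\mathbb E_t[e^{-tY};Y>K\log n]\le(1-n^{-K})e^{-tB}\psi(tv).$$
Equations (19) and (20) complete the proof. ∎

## Appendix B: Proofs of the corollaries

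*Proof of Corollary 6.* Theorem 1 applies for all large $n$, and part (i) gives (3). If $C_{1/2}=C$, part (ii) gives

$$C-b_n^2-O(n^{-1}\log n)\le R^*(n,\varepsilon_n)\le C+O(n^{-1}\log n),$$

which by (1) forces $V_{\min}=0$.

Thus $V_{\min}>0$ implies $C_{1/2}<C$. For small $b$, the supremum of $f_b$ over $[1/2,1)$ then exceeds $C_{1/2}$, while $f_b\le C_{1/2}$ on $(0,1/2]$. The two suprema coincide, and (4) follows.

It remains to show that $V_{\min}=0$ implies $C_{1/2}=C$. Take a finitely supported capacity-achieving $P$ with zero dispersion. On its support, $(\log\rho-\log\sigma^*-C)\rho^{1/2}=0$. Each eigenvector of $\rho$ with eigenvalue $r>0$ is therefore an eigenvector of $\sigma^*$ with eigenvalue $e^{-C}r$. Hence $\rho^{1/2}=e^{-C/2}(\sigma^*)^{-1/2}\rho$. Averaging gives $\sum_\rho P(\rho)\rho^{1/2}=e^{-C/2}(\sigma^*)^{1/2}$, and (6) yields $C_{1/2}\ge C$. ∎

*Proof of Corollary 7.* Put $t=\alpha-1$. Let $I_t^-(P,\sigma)$ and $I_t^+(P,\sigma)$ denote $t^{-1}\log\sum_xP(x)Q_\alpha(\rho_x\|\sigma)$, computed with the Petz and the sandwiched expression respectively. Restricting to the support of each $\rho_x$ shows that both extend analytically across $t=0$ when $\sigma>0$.

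*Step 1: comparing the two divergences.* Let $\ell=\log\sigma$, and consider the analytic function

$$g(t,z)=\operatorname{Tr}\big(\rho^{1/2}e^{-z\ell/\alpha}\rho^{1/2}\big)^\alpha-\operatorname{Tr}\rho^\alpha e^{-z\ell}.$$

It vanishes at $t=0$, and its coefficients of $z^0$ and $z^1$ vanish for all $t$. The second-derivative formula for trace functions gives its coefficient of $z^2$ as

$$\frac1{2\alpha}\Big(\operatorname{Tr}\rho^\alpha\ell^2+\sum_{i,j:\,r_ir_j>0}r_ir_j\frac{r_i^t-r_j^t}{r_i-r_j}\,|\langle u_i|\ell|u_j\rangle|^2\Big)-\frac12\operatorname{Tr}\rho^\alpha\ell^2=-\frac t2\Delta(\rho\|\sigma)+O(t^2).$$

Setting $z=t$, we obtain

$$I_t^+(P,\sigma)-I_t^-(P,\sigma)=-\frac{t^2}2\sum_xP(x)\Delta(\rho_x\|\sigma)+O(t^3).\tag{21}$$

Write $\bar\rho_P$ for the average output and $I(P)$ for the Holevo quantity. Expanding the Petz expression and using (21) gives

$$I_t^\pm(P,\sigma)=I(P)+D(\bar\rho_P\|\sigma)+\frac t2U(P,\sigma)+O(t^2).$$

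Here $U$ is the variance of $\log(r/q)$ when $x\sim P$ and $(r,q)$ has the Nussbaum–Szkoła distribution of $(\rho_x,\sigma)$. On the polytope $\mathcal P^*$ of capacity-achieving distributions, $U(P,\sigma^*)=\sum_xP(x)V(\rho_x\|\sigma^*)$.

*Step 2: part (a).* At $t=0$, and for $P$ near $\mathcal P^*$, the minimum over $\sigma$ is attained at $\bar\rho_P>0$ with positive definite Hessian. The implicit function theorem continues it analytically to a local minimum for small $t$. By the concavity or convexity of $Q_\alpha$, this minimum is global for the sign of $t$ used in (5). Its value is an analytic function

$$J_t^\pm(P)=I(P)+\frac t2U(P,\bar\rho_P)+O(t^2).$$

Maximisers $P_t$ in (5) exist by upper semicontinuity. Any limit point $P_0$ as $t\to0$ satisfies $C\le I_0^\pm(P_0,\sigma)$ for all $\sigma>0$, so $P_0\in\mathcal P^*$. Next,

$$C-I(P)=\sum_xP(x)\big(C-D(\rho_x\|\sigma^*)\big)+D(\bar\rho_P\|\sigma^*).$$

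Within the simplex, $\mathcal P^*$ is cut out by the linear conditions that the sum vanishes and $\bar\rho_P=\sigma^*$. Hoffman's bound [28] says that the distance $y$ from $P$ to $\mathcal P^*$ is at most a constant times the violation of these conditions. With Pinsker's inequality, this gives $C-I(P)\ge k_0y^2$ for some $k_0>0$.

The function $U(P,\bar\rho_P)$ is Lipschitz near $\mathcal P^*$, and $-k_0y^2+O(|t|y)\le O(t^2)$. Together with the lower bound obtained from $P\in\mathcal P^*$, this shows

$$C_{1+t}=C+\frac t2V_*+O(t^2),$$

where $V_*=V_{\min}$ for $t<0$ and $V_*=V_{\max}$ for $t>0$.

If $V_*>0$, this expansion and the monotonicity of $C_\alpha$ confine the optimisation of $f_b(1+t)=C_{1+t}+b^2/t+b^2$ to $|t|=O(b)$. Its optimal value is therefore $C\pm\sqrt{2V_*}\,b+O(b^2)$. Corollary 6 now gives (a), including the case $V_{\min}=0$.

*Step 3: part (b).* Near $P^*$, moving weight from a letter with $D(\rho_x\|\sigma^*)<C$ to the support of $P^*$ increases $I$ at a strictly positive rate. The same is true of $J_t^\pm$ for small $t$. Hence $P_t$ lies on the face of the simplex that contains $P^*$ in its relative interior.

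On this face the Hessian of $I$ is negative definite, by linear independence. The implicit function theorem gives analytic functions $C^\pm(t)$ that equal $C_{1+t}$ for small $\pm t>0$. They are the values of $I_t^\pm$ at the non-degenerate critical points continuing $(P^*,\sigma^*)$. By (21) and the envelope theorem,

$$C^+(t)-C^-(t)=-\frac{t^2}2\sum_xP^*(x)\Delta(\rho_x\|\sigma^*)+O(t^3).$$

The optimal order solves $t\sqrt{(C^\pm)'(t)}=\pm b$. Since $(C^\pm)'(0)=V/2>0$, the solution is analytic in $b$ near zero, and so is the optimal value $F_\pm(b)$. Substitution gives

$$F_\pm(b)=C\pm\sqrt{2V}\,b+\Big(1+\frac{(C^\pm)''(0)}V\Big)b^2+O(b^3),$$

which proves the formulas for $\kappa_\pm$.

Finally,
$$rr'\,\frac{\log r-\log r'}{r-r'}\le\sqrt{rr'}\le\frac{r+r'}2,$$
and the outer terms are equal only if $r=r'$. Thus $\Delta(\rho\|\sigma)\ge0$, with equality exactly when $\rho$ and $\sigma$ commute. For pure $\rho$, $\Delta(\rho\|\sigma)$ is the variance of $\log\sigma$ in $\rho$, which equals $V(\rho\|\sigma)$. Hence $\kappa_+=\kappa_--1$ for pure-state channels. ∎
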